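# The Exact Exponent of Trust Region Volatility Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In trading and other sequential decision problems, one wants to limit the fluctuation of step-wise rewards and to avoid policy updates that lower performance. Trust Region Volatility Optimization (TRVO) does both. We ask how many updates it needs. Without risk aversion, its exact form is $\varepsilon$-optimal after $O(1/\varepsilon)$ updates. We prove that, for any risk aversion $\lambda>0$, any constant step size and any discount factor $\gamma\ge1/2$, the worst-case number of updates needed to become even $\varepsilon$-stationary is $\exp((\Lambda+o(1))/\sqrt\varepsilon)$. We determine $\Lambda$, which depends only on $\lambda$. The upper bound holds in every finite Markov decision process and does not depend on the number of states. The lower bound holds with a single decision state and no suboptimal stationary point. The cause is that TRVO measures volatility, in effect, around the average of all its past expected returns. Finally, we show that a floor on the action probabilities preserves monotonic improvement and restores a polynomial rate.

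## 1 Introduction

Trust-region methods such as TRPO (Schulman et al. 2015) are popular in Reinforcement Learning (RL) because their idealized versions never lower performance. They are also fast. With exact advantages and a constant step size, the entropic form of TRPO (Neu, Jonsson, and Gómez 2017) is $\varepsilon$-optimal after $O(\log|\mathcal A|/\varepsilon)$ updates, whatever the number of states (Agarwal et al. 2021).

Bisi et al. (2019) carried the first property over to risk-averse RL. Their *mean-volatility* objective subtracts from the expected return $\lambda$ times the variance of the per-step reward. They derived TRVO from a performance difference lemma for this objective, and concluded that it retains the convergence behavior of risk-neutral methods. They gave no rate, and we know of none proved since.

The objective can have local maxima, so the fair question is a local one: *how many updates does TRVO need to reach a nearly stationary policy?* Our main contribution is the answer, including the leading constant of the exponent. For rewards in $[0,1]$, the worst case is

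$$\exp\Big(\frac{\Lambda+o(1)}{\sqrt\varepsilon}\Big),\qquad \Lambda=1.138\ldots\times\begin{cases}\lambda^{3/2}/4,&\lambda\le2,\\ \sqrt\lambda-1/\sqrt\lambda,&\lambda\ge2.\end{cases}$$

Thus any fixed amount of volatility aversion turns the worst-case rate $1/K$ into $1/\log^2K$. Exponential lower bounds also hold for the penalized update as Bisi et al. state it, and for step sizes adapted to a trust region. Our second contribution is a small change to the update that makes it polynomial.

Section 2 gives the background. Section 3 reduces the dynamics of TRVO to the motion of one scalar. Section 4 states the upper and lower bounds, and Section 5 the modified algorithm. Earlier work is discussed in Section 6. All proofs are in Appendix A.

## 2 Preliminaries

Consider a Markov Decision Process (MDP) $\langle\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma,\mu\rangle$ with $\mathcal R(s,a)\in[0,1]$ and $\gamma\in[0,1)$. The state and action sets are finite, except where stated. Let $d_\pi$ be the normalized discounted occupancy measure of a policy $\pi$. The normalized expected return, the reward volatility and the performance are

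$$J_\pi=\mathbb E_{d_\pi}[\mathcal R],\qquad \nu^2_\pi=\mathbb E_{d_\pi}[(\mathcal R-J_\pi)^2],\qquad \eta_\pi=J_\pi-\lambda\nu_\pi^2,$$

where $\lambda>0$. For a *center* $c\in[0,1]$, let $r_c=\mathcal R-\lambda(\mathcal R-c)^2$ and

$$F_\pi(c)=\mathbb E_{d_\pi}[r_c]=\eta_\pi-\lambda(J_\pi-c)^2,\qquad h(c)=\max_\pi F_\pi(c).\tag{1}$$

We will often use that $F_{\pi'}-F_\pi$ is affine in $c$, with slope $2\lambda(J_{\pi'}-J_\pi)$. All value functions of the rewards $r_c$ take values in one interval of length $B=(1+\lambda)/(1-\gamma)$.

The mean-volatility advantage $A^\lambda_\pi$ is the ordinary advantage function of $\pi$ for the reward $r_{J_\pi}$. The lemma of Kakade and Langford (2002), applied to this reward, gives the performance difference lemma of Bisi et al.:

$$\mathbb E_{d_{\pi'}}[A^\lambda_\pi]=F_{\pi'}(J_\pi)-\eta_\pi=\eta_{\pi'}-\eta_\pi-\lambda(J_{\pi'}-J_\pi)^2.\tag{2}$$

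We measure stationarity by the *gap*

$$G(\pi)=\max_{\pi'}\mathbb E_{d_{\pi'}}[A^\lambda_\pi]=h(J_\pi)-\eta_\pi .$$

This is the Frank–Wolfe gap of $\eta$ over occupancy measures, so it vanishes exactly at first-order stationary points. It is at most the suboptimality of $\pi$, and equals it when $\lambda=0$. Our lower bounds therefore also apply to finding an $\varepsilon$-optimal policy.

### 2.1 Two forms of TRVO

All runs start from the uniform policy $\pi_0$. We write $J_k,\eta_k,A_k$ for $J_{\pi_k},\eta_{\pi_k},A^\lambda_{\pi_k}$. *Exact TRVO* is the exact TRPO update of Neu, Jonsson, and Gómez (2017), with the mean-volatility advantage:

$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\alpha_kA_k(s,a)\big).\tag{3}$$

A run is *$(\alpha,\delta)$-admissible* if, for all $k$,

$$\alpha_k\ge\alpha>0,\qquad D^{\max}_{KL}(\pi_k,\pi_{k+1}):=\max_s \mathrm{KL}\big(\pi_k(\cdot|s)\,\|\,\pi_{k+1}(\cdot|s)\big)\le\delta .$$

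The divergence at a state equals $\log\mathbb E_{\pi_k}e^{\alpha_kA_k}$, so a constant step size $\alpha$ is admissible with $\delta=\alpha B$.

*Penalized TRVO* is Algorithm 2 of Bisi et al., solved exactly over all policies:

$$\pi_{k+1}\in\arg\max_\pi\Big\{\mathbb E_{s\sim d_{\pi_k},\,a\sim\pi}[A_k(s,a)]-\frac{2\gamma\|A_k\|_\infty}{1-\gamma}D^{\max}_{KL}(\pi_k,\pi)\Big\}.\tag{4}$$

Let $K_\varepsilon$ be the first $k$ with $G(\pi_k)<\varepsilon$. Constants in $O(\cdot)$, and the meaning of "small $\varepsilon$", depend only on $\lambda,\gamma,\alpha,\delta$.

## 3 The Lagging Center

An example with unbounded rewards shows the difficulty. Take one state, actions $a\in\mathbb R$ and reward $a$. Update (3) with step size $\alpha$ maps a Gaussian policy of mean $J_k$ and variance $s_k^2$ to another Gaussian, with

$$s_{k+1}^{-2}=s_k^{-2}+2\alpha\lambda,\qquad J_{k+1}=J_k+\alpha s_{k+1}^2 .$$

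If $\lambda=0$, then $J_k$ grows linearly. If $\lambda>0$, then $J_k\sim(\log k)/(2\lambda)$, although no action is risky. Each update penalizes deviations from the current mean, and the policy retains all the old penalties.

To treat general MDPs we use the quadratic term of (2), which is discarded in the derivation of TRVO. It limits the total movement of the expected return.

**Lemma 1.** *Let $(\pi_k)$ be any sequence of policies with $u_k(s):=\mathbb E_{a\sim\pi_{k+1}(\cdot|s)}[A_k(s,a)]\ge0$ for all $k,s$. Let $I=\{m,\dots,m+n-1\}$ and $\Gamma=\eta_{m+n}-\eta_m$. Then*

$$\lambda\sum_{k\in I}(J_{k+1}-J_k)^2\le\Gamma\le1+\lambda,\qquad \sum_{k\in I}u_k(s)\le B+\frac{2\sqrt{\lambda n\Gamma}}{1-\gamma}\le3B\sqrt n .$$

Measure time by the accumulated step size $T_k=\sum_{j<k}\alpha_j$. Put $y(t)=J_k$ for $t\in[T_k,T_{k+1})$, and define the *lagging center*

$$c(t)=\frac1t\int_0^ty(t')\,dt'.$$

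TRVO is designed to optimize the reward centered at the current return. The next lemma shows that it ends up optimizing the reward centered at $c(t)$.

**Lemma 2 (Lag Lemma).** *In an $(\alpha,\delta)$-admissible run, $\eta_k$ is nondecreasing and $G(\pi_k)\to0$. Moreover, for all positive $t\in[T_k,T_{k+1}]$,*

$$h(c(t))-F_{\pi_k}(c(t))\le\zeta(t):=\frac{\log|\mathcal A|+\delta}{t}+\frac{\sqrt{3B\delta}}{(\alpha t)^{1/4}} .$$

In this sense TRVO is fictitious play on one scalar. Since $t\,c'(t)=y(t)-c(t)$, the integral of $dc/(y-c)$ is the *logarithm* of the ratio of final to initial time.

## 4 The Iteration Complexity of TRVO

Define

$$\theta=\max_{\chi>0}\frac{\log(1+\chi^2)}{\chi}=0.8047\ldots,$$

and let $\chi_*=1.98\ldots$ be the maximizer. Define also

$$L=\max_{J\in[0,1]}\min\{J,\lambda J(1-J)\}=\begin{cases}\lambda/4,&\lambda\le2,\\1-1/\lambda,&\lambda\ge2,\end{cases}\qquad \Lambda=\theta L\sqrt{2\lambda}.$$

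Here $L$ is the greatest distance that the expected return can travel at constant performance. The constant $\theta$ is the greatest delay per unit of distance, in the following sense.

**Lemma 3 (Staircase Inequality).** *Let $\rho>0$, $\sigma\in(0,1]$ and $[p,q]\subseteq[0,1]$. Let $Y:[p,q]\to[0,1]$ be a nondecreasing, right-continuous function with finitely many values and $Y(c)-c\ge\sigma$. Suppose that*

$$\int_c^{Y(c)}\big(Y(z)-Y(c)\big)\,dz\ge\rho^2\qquad\text{whenever }Y(c)\le q.\tag{5}$$

*Then*

$$\int_p^q\frac{dc}{Y(c)-c}\le\theta\,\frac{q-p}{\rho}+3\log\frac e\sigma .$$

We apply this with $Y(c)$ close to the return of the policy in use when the center is $c$. Condition (5) then expresses that the gap is still large.

**Theorem 4 (Upper Bound).** *For small $\varepsilon$, every $(\alpha,\delta)$-admissible run of exact TRVO in a finite MDP satisfies*

$$\log K_\varepsilon\le\frac{\Lambda}{\sqrt\varepsilon}+\log\log(e|\mathcal A|)+O\big(\varepsilon^{-1/4}\log(1/\varepsilon)\big).$$

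The bound is attained by a single choice among lotteries with equally spaced means.

**Theorem 5 (Lower Bound).** *Let $\gamma\ge1/2$. For small $\varepsilon$ there is an MDP with $O(\varepsilon^{-1/2})$ states and $O(\varepsilon^{-5/2})$ actions, in which only the first action matters and every policy with zero gap is optimal, such that*

$$\log K_\varepsilon\ge\frac{\Lambda}{\kappa\sqrt\varepsilon}-O(\log(1/\varepsilon)).$$

*Here $\kappa=1$ for exact TRVO with constant step size $\alpha$. For penalized TRVO,*

$$\kappa=\frac{2\gamma+2(1-\gamma)^2}{2\gamma-(1-\gamma)^2}\le2 .$$

The two theorems together give our main result.

**Corollary 6.** *Fix $\lambda>0$, $\gamma\in[1/2,1)$ and a constant step size. Let $K^*_\varepsilon$ be the largest $K_\varepsilon$ of exact TRVO over finite MDPs with at most $\varepsilon^{-3}$ actions. Then*

$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,\log K^*_\varepsilon=\Lambda .$$

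### 4.1 Adaptive step sizes

Implementations usually enlarge the step until the average divergence reaches a fixed radius. With continuous actions, which is the setting of Bisi et al., this does not remove the exponential.

**Theorem 7.** *Let $\gamma\ge1/2$. For small $\varepsilon$ there is an MDP with continuous states and an interval of actions with the following property. Every run of (3) with positive step sizes, $\alpha_0\ge\alpha$, and $\mathbb E_{s\sim d_{\pi_k}}\mathrm{KL}(\pi_k(\cdot|s)\|\pi_{k+1}(\cdot|s))\le\delta$ for all $k$, satisfies*

$$\log K_\varepsilon\ge\frac L4\sqrt{\frac\lambda\varepsilon}-O(\log(1/\varepsilon)).$$

## 5 Floored Trust Region Volatility Optimization

The center lags because old penalties can make an action arbitrarily unlikely. A floor on the probabilities limits this memory. For $\phi\in(0,1)$, *floored TRVO* uses the update

$$\pi_{k+1}(\cdot|s)=\arg\max_{p:\ \min_ap(a)\ge\phi/|\mathcal A|}\big\{\alpha\,\mathbb E_{a\sim p}[A_k(s,a)]-\mathrm{KL}(p\,\|\,\pi_k(\cdot|s))\big\},\tag{6}$$

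where $p$ ranges over distributions on $\mathcal A$. Without the floor, this is (3).

**Theorem 8.** *For small $\varepsilon$ and $\phi=\varepsilon/(4B)$, floored TRVO has nondecreasing performance, satisfies $D^{\max}_{KL}(\pi_k,\pi_{k+1})\le\alpha B$, and has*

$$K_\varepsilon=O\big(\varepsilon^{-3}\log^2(|\mathcal A|/\varepsilon)\big)$$

*in every finite MDP.*

Hence the exponential cost is not forced by the objective, by monotonic improvement, or by a bound on the divergence.

## 6 Related Works

Two lines of work meet here: variance-penalized MDPs, and the convergence of multiplicative updates.

Penalizing the variability of per-step rewards goes back at least to Filar, Kallenberg, and Lee (1989). The center $c$ in (1) is the Fenchel variable of Zhang, Liu, and Whiteson (2021) and the pseudo mean used by Xia and Ma (2023). The former prove monotonic improvement and asymptotic stationarity along a subsequence, with the inner problem solved completely at every iteration. The latter give a finite global search over $c$. Neither bounds the number of trust-region updates. Zhong et al. (2020) report an $O(1/\sqrt K)$ rate for a primal-dual method on a different problem, with average rewards and a variance constraint. Polynomial rates for general utilities are known in terms of the gradient norm (Barakat, Fatkhullin, and He 2023). That criterion does not detect the delay studied here, since softmax gradients are small near every deterministic policy.

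In the second line, our proof of Lemma 2 builds on the state-wise regret decomposition of Even-Dar, Kakade, and Mansour (2009) and the telescoping argument of Agarwal et al. (2021). The lemma is a discrete-time, risk-averse counterpart of the central path property of Müller and Cayci (2024). The projection in (6) is the tracking device of Herbster and Warmuth (2001).

The closest results concern potential games. Panageas et al. (2023) showed that fictitious play can be exponentially slow. Anagnostides et al. (2026) proved a $2^{\Omega(m\log m)}$ lower bound for multiplicative weights in $m\times m$ games, at accuracy $1/\mathrm{poly}(m)$. They also proved an $\exp(O(\varepsilon^{-2}))$ upper bound for lazy, alternating updates. The mechanism behind Theorem 5, in which each phase must undo the deficit accumulated in all earlier phases, is the one in those papers. Their constructions use a spiral in a large payoff matrix, and their bounds match only up to factors in the exponent. Here the delay arises for a single agent, through one scalar. The upper bound covers the unmodified algorithm, and the two bounds agree in the leading constant.

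## 7 Conclusions

TRVO inherits monotonic improvement from TRPO, and in its exact form its gap tends to zero. It does not inherit the rate: the worst-case number of updates is $\exp((\Lambda+o(1))/\sqrt\varepsilon)$. A floor on the action probabilities makes this number polynomial.

Our results assume exact advantages and unrestricted policies. For penalized TRVO we have proved only the lower bound. The exact exponent for a fixed number of actions, and the best rate for floored TRVO, remain open.

## References

Agarwal, A.; Kakade, S.; Lee, J.; and Mahajan, G. 2021. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22(98).

Anagnostides, I.; Panageas, I.; Patris, N.; and Sandholm, T. 2026. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

Barakat, A.; Fatkhullin, I.; and He, N. 2023. Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. arXiv:2306.01854.

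Bisi, L.; Sabbioni, L.; Vittori, E.; Papini, M.; and Restelli, M. 2019. Risk-averse trust region optimization for reward-volatility reduction. arXiv:1912.03193.

Brascamp, H., and Lieb, E. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22(4).

Even-Dar, E.; Kakade, S.; and Mansour, Y. 2009. Online Markov decision processes. *Math. Oper. Res.* 34(3).

Filar, J.; Kallenberg, L.; and Lee, H. 1989. Variance-penalized Markov decision processes. *Math. Oper. Res.* 14(1).

Herbster, M., and Warmuth, M. 2001. Tracking the best linear predictor. *JMLR* 1.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.

Müller, J., and Cayci, S. 2024. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

Neu, G.; Jonsson, A.; and Gómez, V. 2017. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798.

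Panageas, I.; Patris, N.; Skoulakis, S.; and Cevher, V. 2023. Exponential lower bounds for fictitious play in potential games. In *NeurIPS*.

Schulman, J.; Levine, S.; Abbeel, P.; Jordan, M.; and Moritz, P. 2015. Trust region policy optimization. In *ICML*.

Xia, L., and Ma, S. 2023. Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.

Zhang, S.; Liu, B.; and Whiteson, S. 2021. Mean-variance policy iteration for risk-averse reinforcement learning. In *AAAI*. arXiv:2004.10888.

Zhong, H.; Deng, X.; Fang, E.; Yang, Z.; Wang, Z.; and Li, R. 2020. Risk-sensitive deep RL: Variance-constrained actor-critic provably finds globally optimal policy. arXiv:2012.14098.

## A Proofs

### A.1 The lagging center

**Proof of Lemma 1.** By (2) and $u_k\ge0$, we have $\eta_{k+1}-\eta_k\ge\lambda(J_{k+1}-J_k)^2$. Summing gives the first claim, since $\eta_\pi\in[-\lambda,1]$.

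Let $V^c_\pi$ be the value function of $\pi$ for the reward $r_c$. The performance difference lemma started at $s$ gives

$$V^{J_k}_{\pi_{k+1}}(s)-V^{J_k}_{\pi_k}(s)=\mathbb E_{\pi_{k+1}}\Big[\sum_{i\ge0}\gamma^iu_k(s_i)\,\Big|\,s_0=s\Big]\ge u_k(s).$$

Since $|r_c-r_{c'}|\le2\lambda|c-c'|$, it follows that

$$u_k(s)\le V^{J_{k+1}}_{\pi_{k+1}}(s)-V^{J_k}_{\pi_k}(s)+\frac{2\lambda}{1-\gamma}|J_{k+1}-J_k| .$$

Sum over $I$. The values telescope to at most $B$, and $\sum_I|J_{k+1}-J_k|\le\sqrt{n\Gamma/\lambda}$ by Cauchy–Schwarz. ∎

**Proof of Lemma 2.** Let $D_j(s)=\mathrm{KL}(\pi_j(\cdot|s)\|\pi_{j+1}(\cdot|s))$. Since $A_j$ has mean zero under $\pi_j$, update (3) reads

$$\alpha_jA_j(s,a)=\log\frac{\pi_{j+1}(a|s)}{\pi_j(a|s)}+D_j(s).\tag{7}$$

Averaging under $\pi_{j+1}$ gives $\alpha_ju_j\ge D_j\ge0$. So Lemma 1 applies and $\eta_k$ is nondecreasing. Also $D_j\le\sqrt{\delta\alpha_ju_j}$. Put $S_k=\sum_{j<k}D_j$. For $t\ge T_k$ we have $k\le t/\alpha$, so Cauchy–Schwarz and Lemma 1 give

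$$S_k(s)\le\sqrt{\delta T_k\cdot3B\sqrt k}\le t\sqrt{3B\delta}\,(\alpha t)^{-1/4}.\tag{8}$$

Sum (7) over $j<m$ and integrate against $d_\pi$, for any policy $\pi$. By (2),

$$\sum_{j<m}\alpha_j\big(F_\pi(J_j)-\eta_j\big)=\mathbb E_{d_\pi}\Big[\log\frac{\pi_m}{\pi_0}+S_m\Big].\tag{9}$$

For $m\in\{k,k+1\}$ this is at most $C:=\log|\mathcal A|+\delta+\|S_k\|_\infty$. For $\pi=\pi_k$ and $m=k$ it is nonnegative, being an average of divergences. For $\pi=\pi_k$ and $m=k+1$ it has the same value, since the term $j=k$ on the left is zero.

Subtracting, the function

$$\Psi(t)=\int_0^t(F_\pi-F_{\pi_k})(y(t'))\,dt'$$

is at most $C$ at $T_k$ and at $T_{k+1}$. It is affine between these times, so it is at most $C$ there too. As $F_\pi-F_{\pi_k}$ is affine, $\Psi(t)=t\,(F_\pi-F_{\pi_k})(c(t))$. Maximizing over $\pi$ and using (8) proves the bound by $\zeta(t)$.

The function $h-F_{\pi_k}$ is $2\lambda$-Lipschitz and equals $G(\pi_k)$ at $J_k$. Hence

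$$G(\pi_k)\le\zeta(t)+2\lambda|J_k-c(t)|\qquad\text{for positive }t\in[T_k,T_{k+1}].\tag{10}$$

Finally, the nonnegativity of (9) for $\pi=\pi_k$, together with (1) and Jensen's inequality, gives

$$\lambda\big(J_k-c(T_k)\big)^2\le\frac1{T_k}\sum_{j<k}\alpha_j(\eta_k-\eta_j).$$

The right side tends to zero, because $\eta_k$ converges and $T_k\to\infty$. By (10), $G(\pi_k)\to0$. ∎

### A.2 Staircase inequality

**Proof of Lemma 3.** On an interval whose right endpoint is $f$ and on which $Y\ge f$, the integrand is at most $1/\max\{\sigma,f-c\}$. The integral over it is therefore at most $\log(e/\sigma)$. Call such an interval *short*. If $Y(p)>q$, then $[p,q]$ is short and we are done.

Otherwise let $Y_0<\dots<Y_N$ be the values of $Y$. Let $b_i$ be the point where $Y$ jumps from $Y_i$ to $Y_{i+1}$, and set $b_{-1}=p$. Put $\ell_i=Y_i-b_i\ge\sigma$, and define the *cost* of jump $i$ as

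$$w_i=\log\Big(1+\frac{Y_{i+1}-Y_i}{\ell_i}\Big).$$

For $m<N$, direct integration gives

$$\int_p^{b_m}\frac{dc}{Y(c)-c}=\log\frac{Y_0-p}{\ell_m}+\sum_{i<m}w_i .\tag{11}$$

Group the jumps into consecutive blocks, starting from $i=0$ and continuing while the starting index has $Y_i\le q$. Such an index has $i<N$, since $Y_N>q$. If $\ell_i\ge\rho/\theta$, the block is $\{i\}$. Otherwise it consists of all jumps $j\ge i$ with $b_j<Y_i$.

*Claim: a block $\{i,\dots,i'-1\}$ has total cost at most $\theta(Y_{i'}-Y_i)/\rho$.*

For a block of the first kind this follows from $\log(1+x)\le x$. For the second kind, rescale lengths so that $\rho=1$. Put $U=Y_{i'}-Y_i$ and $P=\max\{U,\ell_i\}$. Define $x:[0,U)\to[0,P]$ by

$$x(v)=Y_i-b_j\qquad\text{for }v\in[Y_j-Y_i,\ Y_{j+1}-Y_i),\quad i\le j<i'.$$

This function is nonincreasing, and the cost of the block is $\int_0^Udv/(v+x(v))$. Condition (5) at $c=b_{i-1}$ says that $\int_0^Ux\ge1$. Scaling $x$ down increases the cost, so we may assume $\int_0^Ux=1$.

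The nonincreasing $[0,P]$-valued step functions on this partition form a simplex, whose vertices have the form $P\mathbf 1_{[0,v)}$. Its section by the hyperplane $\int x=1$ has its vertices on edges of the simplex. The cost is finite and convex on this section, so it is maximal at one of those vertices. Thus we may assume that $x$ equals $P$ on $[0,v_1)$, some $a\in[0,P]$ on $[v_1,v_2)$, and $0$ on $[v_2,U)$. With $d=v_2-v_1$, the constraint is $Pv_1+ad=1$. The exponential of the cost is

$$\frac UP\cdot\frac{(P+v_1)(v_2+a)}{v_2(v_1+a)}=\frac UP\Big(1+\frac{Pv_2+a(P-d)}{v_2(v_1+a)}\Big).$$

Expanding both sides shows that

$$P^2v_2(v_1+a)-\big(Pv_2+a(P-d)\big)(Pv_1+ad)=ad(P-d)(P-a)\ge0 .$$

Hence the cost is at most $\log\big(U(P+1/P)\big)$.

If $P=U$, this is $\log(1+U^2)\le\theta U$. Otherwise $P=\ell_i<1/\theta<5/4$, and $1\le PU\le P^2$. Then $P+1/P\le2.05$, and the cost is at most $\log(2.05\,U)\le2.05\,U/e<\theta U$. This proves the claim.

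Let $m$ be the starting index of the last block, so that $Y_m\le q$. By (11) and the claim, the integral over $[p,b_m]$ is at most $\log(1/\sigma)+\theta(q-p)/\rho$. The interval $[b_m,Y_m]$ is short. All jumps of the last block occur before $Y_m$ and together take $Y$ above $q$, so $[Y_m,q]$ is short as well. ∎

### A.3 Upper bound

**Proof of Theorem 4.** Write $K=K_\varepsilon$, which is finite by Lemma 2. There is $t_0=O(\varepsilon^{-16}\log(e|\mathcal A|))$ such that $\zeta(t)\le\varepsilon^4$ for $t\ge t_0$. Since $K\le T_K/\alpha$, we may assume $T_K>t_0$, and it suffices to bound $\log(T_K/t_0)$. Put $\sigma=\varepsilon/(4\lambda)$.

*Step 1: the center never turns back.* By (10), $|J_k-c(t)|\ge\sigma$ whenever $k<K$, $t\ge t_0$ and $t\in[T_k,T_{k+1}]$. So $y-c$ can change sign only at a time $t=T_{k+1}$. The affine function $F_{\pi_{k+1}}-F_{\pi_k}$ is nonnegative at $J_k$, by (2) and $u_k\ge0$. It is at most $\varepsilon^4$ at $c(t)$, by Lemma 2. Therefore

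$$2\lambda(J_{k+1}-J_k)(c(t)-J_k)\le\varepsilon^4 .$$

A sign change with $k+1<K$ would make the left side at least $4\lambda\sigma^2>\varepsilon^4$. Thus $c$ is strictly monotone on $[t_0,T_K]$.

We write the argument for increasing $c$. Reflecting all returns and centers about $1/2$, with performances unchanged, preserves (1). So the decreasing case is identical, except in Step 4.

Let $[p,q]=[c(t_0),c(T_K)]$. For $c\in[p,q]$, now write $y(c)$ and $\eta(c)$ for the return and performance of the policy in use when the center is $c$, using $\pi_{K-1}$ at $q$. Then $y(c)-c\ge\sigma$ and

$$\log\frac{T_K}{t_0}=\int_p^q\frac{dc}{y(c)-c}.\tag{12}$$

For $c\le c'$, compare the two policies in use, both evaluated at center $c$. Lemma 2 gives

$$0\le\eta(c')-\eta(c)\le\lambda(y(c')-c)^2-\lambda(y(c)-c)^2+\varepsilon^4.\tag{13}$$

It follows that $y(c)-y(c')\le\varepsilon^4/(2\lambda\sigma)=2\varepsilon^3$. The running maximum $Y(c)=\max_{p\le z\le c}y(z)$ therefore satisfies $y\le Y\le y+2\varepsilon^3$, and

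$$\frac1{y(c)-c}\le\frac{1+O(\varepsilon^2)}{Y(c)-c}.\tag{14}$$

*Step 2: $Y$ satisfies (5).* Fix $c$ with $J:=Y(c)\le q$. Choose $c_0\le c$ with $y(c_0)=J$, so that $Y=J$ on $[c_0,c]$. Let $\pi$ be the policy in use at $c_0$, and let $\psi=h-F_\pi$. Then $\psi(c_0)\le\varepsilon^4$ and $\psi(J)=G(\pi)\ge\varepsilon$.

Take $z<z'$ in $[c_0,J]$, and let $\pi'$ be in use at $z'$. We have $\psi(z')\le(F_{\pi'}-F_\pi)(z')+\varepsilon^4$ and $\psi(z)\ge(F_{\pi'}-F_\pi)(z)$. Hence

$$\psi(z')-\psi(z)\le2\lambda\big(Y(z')-J\big)(z'-z)+\varepsilon^4 .$$

Sum this over $\lceil\varepsilon^{-2}\rceil$ equal pieces of $[c_0,J]$. Since $Y$ is monotone with values in $[0,1]$, the upper Riemann sum exceeds the integral by at most $\varepsilon^2$. Thus (5) holds, uniformly in $c$, with

$$2\lambda\rho^2=\varepsilon-O(\varepsilon^2).$$

So Lemma 3 applies on every closed subinterval of $[p,q]$.

*Step 3: covering the slow points.* Put $\omega=\varepsilon^{1/4}$, and call $c$ *slow* if $y(c)-c\le\omega$. Let $p_1$ be the first slow point, and $p_{i+1}$ the first slow point that is at least $p_i+\omega$. This gives $n\le1+1/\omega$ points, and the intervals $[p_i,p_i+\omega]$ cover all slow points. The remaining points contribute at most $1/\omega$ to (12). By (14) and Lemma 3,

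$$\log\frac{T_K}{t_0}\le\frac1\omega+\big(1+O(\varepsilon^2)\big)\,n\Big(\frac{\theta\omega}\rho+3\log\frac e\sigma\Big).$$

The theorem follows once we show that $n\omega\le L+O(\omega)$.

*Step 4: the length of the slow region.* Assume $n\ge1$. Put $g_i=p_{i+1}-p_i-\omega\ge0$ and $M=\sum_{i<n}g_i\le1$. Let $(J,\eta)$ and $(J',\eta')$ be the return and performance at $p_1$ and at $p_n$. Then

$$n\omega+M=p_n-p_1+\omega\le J'-J+2\omega .$$

Rewards lie in $[0,1]$, so every policy satisfies

$$J_\pi-\lambda J_\pi(1-J_\pi)\le\eta_\pi\le J_\pi.\tag{15}$$

Applying (13) to consecutive points $p_i$ gives

$$\eta'-\eta\le\sum_{i<n}\big(\lambda(g_i+2\omega)^2+\varepsilon^4\big)\le\lambda M^2+O(\omega).$$

By (15), $J'-J\le\lambda J'(1-J')+\eta'-\eta$. Therefore

$$n\omega\le\lambda J'(1-J')+\lambda M^2-M+O(\omega).$$

If $M\le1/\lambda$, we get $n\omega\le\min\{J',\lambda J'(1-J')\}+O(\omega)\le L+O(\omega)$. If $M>1/\lambda$, then $n\omega\le1-1/\lambda+2\omega\le L+2\omega$.

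When $c$ is decreasing, we have instead $n\omega\le J-J'+2\omega$, in the original coordinates. Monotonic improvement and (15) give $J'\ge\eta'\ge\eta\ge J-\lambda J(1-J)$. Since also $J'\ge0$, we get $J-J'\le L$. ∎

### A.4 Lower bound

We first construct the lotteries. Put $m_0=\max\{0,\ 1/2-\lambda/4\}$. For $m\in[m_0,m_0+L]$ we have $m-m_0\le\lambda m(1-m)$, by concavity and a check at the two endpoints. So for each $\eta\in[m_0,m]$, shrinking the Bernoulli($m$) law toward its mean gives a law with mean $m$ and variance $(m-\eta)/\lambda$.

This law has at most two atoms, and the heavier has mass at least $1/2\ge1-\gamma$. An action at the initial state $s_0$ can therefore realize it as the reward law under the occupancy measure. The action pays the heavier atom at once. It then moves, with suitable probabilities, to an absorbing state that pays one of the two atoms forever. All actions have the same effect in absorbing states.

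We say that such an action has *mean $m$ and performance $\eta$*. In an MDP built from these actions, write $F_a$ for $F_\pi$ when $\pi$ plays $a$ at $s_0$. Then

$$F_\pi=\mathbb E_{a\sim\pi(\cdot|s_0)}[F_a],\qquad A_k(s_0,a)=\frac{F_a(J_k)-\eta_k}{1-\gamma},$$

and $A_k=0$ at the other states.

**Proof of Theorem 5.** Set

$$\rho=\sqrt{\frac{\varepsilon}{2\lambda}},\qquad\Delta=\chi_*\rho,\qquad\ell=\frac{\rho}{\chi_*},\qquad n=\Big\lfloor \frac L\Delta\Big\rfloor,$$

so that $2\lambda\Delta\ell=\varepsilon$. For $i=0,\dots,n$, action $i$ has mean $m_i=m_0+i\Delta$ and performance $m_0+i\lambda\Delta(\Delta+2\ell)$. The latter lies in $[m_0,m_i]$ for small $\varepsilon$. Action $0$ is present in $144n^5$ identical copies. By (1),

$$F_{i+1}(c)-F_i(c)=2\lambda\Delta(c-m_i+\ell).\tag{16}$$

*Step 1: the gap.* Let $J_\pi=m_i+x$ with $i<n$ and $0\le x<\Delta$. By (16), $j\mapsto F_j(J_\pi)$ is concave. The action index has mean $i+x/\Delta$ under $\pi$, so

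$$\eta_\pi\le\Big(1-\frac x\Delta\Big)F_i(J_\pi)+\frac x\Delta F_{i+1}(J_\pi).$$

Using (16) again,

$$F_{i+1}(J_\pi)-\eta_\pi\ge2\lambda(\Delta-x)(x+\ell)=\varepsilon+2\lambda x(\Delta-\ell-x),$$

and, if $i+2\le n$,

$$F_{i+2}(J_\pi)-\eta_\pi\ge\varepsilon+2\lambda(\Delta-x)(x-\Delta+\ell).$$

Use the first bound for $x\le\Delta-\ell$ and the second otherwise. This gives $G(\pi)\ge\varepsilon$ whenever $J_\pi\le m_n-\ell$. The first bound is always positive, so a policy with zero gap plays action $n$ surely. An optimal policy has zero gap, so this choice is optimal.

*Step 2: the updates.* Write $K=K_\varepsilon$, which we may assume finite. We claim that for each $k<K$ there is $\beta_k>0$, with $\beta_k=O(1/\varepsilon)$, such that for all actions $a,a'$ at $s_0$,

$$\log\frac{\pi_{k+1}(a)}{\pi_{k+1}(a')}-\log\frac{\pi_k(a)}{\pi_k(a')}=w\,\big(F_a(J_k)-F_{a'}(J_k)\big)\quad\text{for some }w\in[\beta_k,\kappa\beta_k].\tag{17}$$

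For exact TRVO this holds with $w=\beta_k=\alpha/(1-\gamma)$.

For penalized TRVO, put $f(a)=F_a(J_k)-\eta_k$, so that $\|f\|_\infty\ge G(\pi_k)\ge\varepsilon$. At $s_0$, update (4) maximizes $\mathbb E_\pi f-C\,\mathrm{KL}(\pi_k\|\pi)$, where

$$C=\frac{2\gamma\|f\|_\infty}{(1-\gamma)^2}\ge4\|f\|_\infty .$$

The maximizer has full support and satisfies $\pi_{k+1}(a)(z-f(a))=C\pi_k(a)$ for a multiplier $z$. Summing over $a$ gives $z=C+\mathbb E_{\pi_{k+1}}f$. Comparison with $\pi_k$ shows that $\mathbb E_{\pi_{k+1}}f\ge0$, so $z\in[C,C+\|f\|_\infty]$. The mean value theorem for $x\mapsto-\log(z-x)$ now gives the equality in (17) with

$$\beta_k:=\frac1{C+2\|f\|_\infty}\le w\le\frac1{C-\|f\|_\infty}=\kappa\beta_k .$$

*Step 3: the phases grow geometrically.* Put $\ell'=\ell+\Delta/n<\Delta$. For $0\le i<n$, let $k_i$ be the first $k$ with $J_k>m_i+\Delta/n$. Step 1 gives $J_K>m_n-\ell$, so $k_0\le\dots\le k_{n-1}\le K$. Define

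$$t_i=\sum_{k<k_i}\beta_k,\qquad\Sigma_i=\sum_{i'<i}t_{i'}-\frac{\log(4n)}{2\lambda\Delta^2}.$$

For $k<k_0$, (16) gives $F_j(J_k)-F_0(J_k)\le2\lambda\Delta^2$ for every $j$, since only the first increment can be positive. The copies of action $0$ remain equally likely. So by (17), every $j\ge1$ has

$$\pi_{k_0}(j)\le\frac{\exp(2\kappa\lambda\Delta^2t_0)}{144n^5}.$$

On the other hand, $\sum_jj\,\pi_{k_0}(j)>1/n$. As $\kappa\le2$, this forces $2\lambda\Delta^2t_0\ge\log(12n)$. Hence $\Sigma_1\ge1$ for small $\varepsilon$.

Now let $1\le i<n$. There is $j$ with $i\le j<n$ and $\pi_{k_i}(j+1)/\pi_{k_i}(j)\ge1/(4n)$. Otherwise

$$J_{k_i}\le m_i+\Delta\sum_{r\ge1}r(4n)^{-r}\le m_i+\Delta/n,$$

contrary to the definition of $k_i$. This ratio of probabilities equals $1$ at $k=0$.

For $k<k_i$, let $r(k)$ count the indices $i'<i$ with $k<k_{i'}$. Then $J_k\le m_{i-r(k)}+\Delta/n$, and so $J_k-m_j+\ell\le\ell'-r(k)\Delta$. Summing (17) over $k<k_i$ and using (16),

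$$-\log(4n)\le2\lambda\Delta\Big(\kappa\ell't_i-\Delta\sum_{i'<i}t_{i'}\Big).$$

Equivalently, $t_i\ge\Delta\Sigma_i/(\kappa\ell')$. Since $\Sigma_{i+1}=\Sigma_i+t_i$, we obtain

$$nK\max_{k<K}\beta_k\ge\Sigma_n\ge\Big(1+\frac\Delta{\kappa\ell'}\Big)^{n-1}.$$

Finally, $\Delta/\ell'=\chi_*^2-O(1/n)$, and $\log(1+x/\kappa)\ge\log(1+x)/\kappa$ by concavity. Since $\log(1+\chi_*^2)=\theta\chi_*$,

$$\log K\ge\frac{n\theta\chi_*}\kappa-O(\log(1/\varepsilon))=\frac{\theta L}{\kappa\rho}-O(\log(1/\varepsilon)),$$

and $\theta L/\rho=\Lambda/\sqrt\varepsilon$. ∎

### A.5 Adaptive step sizes

**Proof of Theorem 7.** Put $\ell=\sqrt{\varepsilon/\lambda}$. The actions are $a\in[m_0,m_0+L]$. Action $a$ is the lottery of Appendix A.4 with mean $a$ and performance $m_0+2\lambda\ell(a-m_0)$. Up to a term independent of $a$,

$$F_a(c)=-\lambda(a-c-\ell)^2 .$$

If $J_\pi\le m_0+L-\ell$, the action $J_\pi+\ell$ is available, so $G(\pi)=\lambda\mathbb E_\pi[(a-J_\pi-\ell)^2]\ge\varepsilon$. As $J_0$ is the midpoint of the interval, a finite $K=K_\varepsilon$ has $J_K-J_0>L/2-\ell$.

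Let $k\ge1$ and $c_k=c(T_k)$. By (3), $\pi_k(\cdot|s_0)$ is the Gaussian with mean $c_k+\ell$ and variance $s_k^2=(1-\gamma)/(2\lambda T_k)$, conditioned on the action interval. The mean of such a law lies between the midpoint and the unconditioned mean, as one sees by reflecting about each of these points. By induction, $J_0\le J_k\le c_k+\ell$. Hence

$$c_{k+1}-c_k=\Big(1-\frac{T_k}{T_{k+1}}\Big)(J_k-c_k)\le\ell\log\frac{T_{k+1}}{T_k}.$$

Since $c_1=J_0$ and $T_1\ge\alpha$, the quantity $Z_k=\exp((J_k-J_0)/(2\ell))$ satisfies $Z_k^2\le eT_k/\alpha$.

Conditioning a Gaussian on an interval does not increase its variance (Brascamp and Lieb 1976). Every exponential tilt of $\pi_{k+1}$ is such a conditioned Gaussian, with the same $s_{k+1}$. Integrating the second derivative of the log-moment generating function twice gives

$$\log\mathbb E_{\pi_{k+1}}e^{x(a-J_{k+1})}\le s_{k+1}^2x^2/2\qquad\text{for all real }x.$$

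Apply the inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ and optimize over $x$. As $s_0$ has occupancy $1-\gamma$, we get, for all $k\ge0$,

$$(J_{k+1}-J_k)^2\le2s_{k+1}^2\,\mathrm{KL}\big(\pi_k(\cdot|s_0)\|\pi_{k+1}(\cdot|s_0)\big)\le\frac\delta{\lambda T_{k+1}} .$$

Therefore

$$Z_{k+1}-Z_k\le Z_{k+1}\frac{|J_{k+1}-J_k|}{2\ell}\le\frac12\sqrt{\frac{e\delta}{\alpha\varepsilon}} .$$

The theorem follows, since $Z_0=1$ and $\log Z_K>L/(4\ell)-1/2$. ∎

### A.6 Floored TRVO

**Proof of Theorem 8.** Fix a state, and omit it from the notation. The first-order optimality condition of (6) gives, for every feasible $p$,

$$\alpha\,\mathbb E_p[A_k]\le\alpha u_k+\mathrm{KL}(p\|\pi_k)-\mathrm{KL}(p\|\pi_{k+1})-\mathrm{KL}(\pi_{k+1}\|\pi_k).\tag{18}$$

Taking $p=\pi_k$ gives $\mathrm{KL}(\pi_k\|\pi_{k+1})\le\alpha u_k\le\alpha B$. In particular $u_k\ge0$, so Lemma 1 applies and the performance is nondecreasing.

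Consider a window $I=\{m,\dots,m+n-1\}$ with gain $\Gamma=\eta_{m+n}-\eta_m$, where

$$n=\Big\lceil\frac4\varepsilon\Big(\frac{\log(|\mathcal A|/\phi)}\alpha+B\Big)\Big\rceil .$$

Let $\bar J$ be the average of $J_k$ over $I$, and let $\pi^*$ attain $h(\bar J)$. Use (18) with $p=(1-\phi)\pi^*+\phi\pi_0$. This choice satisfies $\mathbb E_{\pi^*}[A_k]\le\mathbb E_p[A_k]+\phi B$ and $\mathrm{KL}(p\|\pi_m)\le\log(|\mathcal A|/\phi)$. Average over $k\in I$ and over $s\sim d_{\pi^*}$. By (2) and Lemma 1,

$$\frac1n\sum_{k\in I}\big(F_{\pi^*}(J_k)-\eta_k\big)\le\frac\varepsilon2+\frac{2\sqrt{\lambda\Gamma}}{1-\gamma}.\tag{19}$$

Lemma 1 and Cauchy–Schwarz give $\lambda(J_k-\bar J)^2\le n\Gamma$ for $k\in I$. So by (1), the left side of (19) is at least $h(\bar J)-n\Gamma-\eta_m-\Gamma$.

Consecutive returns in the window differ by at most $\sqrt{\Gamma/\lambda}$, so some $k\in I$ has $|J_k-\bar J|\le\sqrt{\Gamma/\lambda}$. Since $h$ is $2\lambda$-Lipschitz, $h(\bar J)\ge\eta_m+G(\pi_k)-2\sqrt{\lambda\Gamma}$. Combining these bounds,

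$$G(\pi_k)\le\frac\varepsilon2+(n+1)\Gamma+\frac{4\sqrt{\lambda\Gamma}}{1-\gamma}.$$

Among the first $W$ disjoint windows, one has $\Gamma\le(1+\lambda)/W$. A suitable $W=O(n/\varepsilon+\varepsilon^{-2})$ makes the right side smaller than $\varepsilon$. Hence $K_\varepsilon\le nW=O(\varepsilon^{-3}\log^2(|\mathcal A|/\varepsilon))$. ∎
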